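# A Short Proof of Convergence for Constrained Tikhonov Regularization by Shifting the Data and the A-priori Guess

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence and rate theorems of Chavent and Kunisch for Tikhonov regularization on a closed convex subset of a Hilbert space are derived from one identity. The proof covers bounded linear operators whose exact data have a projection onto the image of the constraint set. It also covers nonlinear operators with attainable data, under the source, Lipschitz and smallness conditions of those authors. In the linear case their a-priori estimates are shown to hold without their closure hypothesis.

**Keywords.** Tikhonov regularization, convex constraints, source conditions, convergence rates.

## 1 Introduction

This note gives a short proof of the error estimates of Chavent and Kunisch [CK] for regularized least squares problems with a convex constraint. Let $E,F$ be real Hilbert spaces, $C\subset E$ closed and convex, and $\varphi:C\to F$. Among the solutions of

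$$(\mathcal P)\qquad \min\ |\varphi(x)-z|^2\quad\text{over } x\in C$$

one seeks an element $\hat x$ nearest to a guess $x_0\in E$. From data $z_n$ with $|z_n-z|\le\delta_n$, it is approximated by a solution $\hat x_n$ of

$$(\mathcal P_n)\qquad \min\ J_n(x)=|\varphi(x)-z_n|^2+\epsilon_n^2|x-x_0|^2\quad\text{over } x\in C .$$

In the *linear case*, $\varphi=A$ is bounded and linear and $z$ has a projection onto $A(C)$. In the *nonlinear case*, $\varphi$ is continuously Fréchet differentiable, $z\in\varphi(C)$, the minimizers are assumed to exist, and $A=\varphi'(\hat x)$. With $N$ the normal cone to $C$ at $\hat x$, we prove the following.

- If $\hat x$ is qualified in the sense of Section 2, then
$$(\mathbf N)\qquad x_0-\hat x\in\overline{\operatorname{rg}A^*+N}.$$

- In the linear case $\hat x_n\to\hat x$, with explicit estimates, whenever $\epsilon_n\to0$ and $\delta_n/\epsilon_n\to0$. Condition (N), which [CK] assumes for these estimates, is not needed.

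- If
$$(\mathbf R)\qquad x_0-\hat x=A^*\hat w+\hat\mu\quad\text{with }\hat w\in F,\ \hat\mu\in N,$$
and $\epsilon_n^2\sim\delta_n\to0$, then $|\hat x_n-\hat x|=O(\sqrt{\delta_n})$. The nonlinear case also requires a Lipschitz bound for $\varphi'$ at $\hat x$ with a constant $L$ satisfying $L|\hat w|<1$.

These statements contain the main results of [CK], Theorems 7 and 15, with the same constants (a misprint is corrected in Remark 10). We also obtain their Theorem 4, the first part of their Theorem 14, and their Theorem 10 on fractional powers, whose endpoint $\nu=0$ needs a convention (Remark 7).

The idea is as follows. If the guess were $\hat x$ itself, and the data attainable, both error estimates could be read directly from $J_n(\hat x_n)\le J_n(\hat x)$. But $J_n(\hat x_n)-J_n(\hat x)$ is an *affine* function of the data and the guess. Condition (R) allows us to move the guess to $\hat x$, provided that we move the data by $\epsilon_n^2\hat w$. Only the Taylor remainder of $\varphi$ can increase the difference.

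Earlier proofs treat the cases separately; the shortest I know are the following. For nonlinear problems, the argument of Engl, Kunisch and Neubauer [EKN], used with constraints in [CK, IJ], estimates the data term and then resolves a quadratic inequality in the errors. For linear problems with attainable data, Benning and Burger [BB, B], building on [BO], show that under (R) $\hat x$ is an exact minimizer for shifted data. They then apply a stability estimate derived from two optimality conditions. Approximate source conditions [H] are handled in [BHK] by an optimality condition and the Fenchel–Young inequality. Fractional ones are handled in [CK] by projections in an $\epsilon$-dependent scalar product, and in [G] by interpolation and a three-term Young inequality. Convergence without (N) is due to Neubauer [N], by weak compactness.

Here each case is a substitution into one inequality. No optimality condition for $\hat x_n$, stability theorem or Young inequality is used, and no quadratic inequality has to be solved. The shift of the data is taken from [BO, BB], and goes back to Powell's shifted penalties [P]. Allowing a remainder in (R) is the idea of [H], and replacing a qualification hypothesis by approximate normals is the idea of [HP]. What this note adds is the simultaneous shift of data and guess. The saving is smallest under (R) alone, where our identity is the computation of [EKN] rearranged so that its last steps disappear.

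Section 2 contains the notation, the conditions satisfied by $\hat x$, and the basic inequality, Lemma 3. Linear problems are treated in Section 3 and nonlinear ones in Section 4. Theorems 7 and 15 of [CK] require only Lemma 3 and the short proofs of Theorems 4 and 9.

## 2 Preliminaries

**(i) The unregularized problem.** Let $\hat z$ be the projection of $z$ onto $A(C)$ in the linear case, and $\hat z=z$ in the nonlinear case. The solution set of $(\mathcal P)$ is $X=\{x\in C:\varphi(x)=\hat z\}$. We use two properties, for all $x\in C$:

$$\langle z-\hat z,\varphi(x)-\hat z\rangle\le0,\tag{1}$$

$$|\varphi(x)-\hat z-A(x-\hat x)|\le\tfrac L2|x-\hat x|^2.\tag{2}$$

In the linear case (1) characterizes the projection onto the convex set $A(C)$, and (2) holds with $L=0$. In the nonlinear case (1) is trivial, and (2) will follow from the Lipschitz hypothesis in Section 4.

**(ii) The regularized problem.** Throughout, $\epsilon_n>0$, and $a_n\sim b_n$ means that $a_n/b_n$ stays between two positive constants. In the linear case $\hat x$ and $\hat x_n$ exist and are unique, since each minimizes a continuous, strongly convex function on a nonempty closed convex set. The only property of $\hat x_n\in C$ that we use is $J_n(\hat x_n)\le J_n(\hat x)$.

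**(iii) The minimum norm solution.** For $S=C$ or $X$, the tangent cone $T(S,\hat x)$ consists of all limits of $\lambda_k^{-1}(x_k-\hat x)$ with $x_k\in S$ and $\lambda_k\to0^+$. The cone $T(C,\hat x)$ is closed and convex, and its polar cone is

$$N=\{\mu\in E:\langle\mu,x-\hat x\rangle\le0\text{ for all }x\in C\}.$$

As in [CK], $\hat x$ is *qualified* if $T(X,\hat x)=\ker A\cap T(C,\hat x)$.

A *splitting* is a triple $(w,\mu,r)\in F\times E\times E$ with

$$x_0-\hat x=A^*w+\mu+r.\tag{3}$$

For $\eta\ge0$ we call it an *$\eta$-splitting* if

$$|r|^2+2\langle\mu,x-\hat x\rangle\le\eta^2\quad\text{for all }x\in C.\tag{4}$$

Taking $x=\hat x$ shows that $|r|\le\eta$. Conversely, (4) holds if $\mu\in N$ and $|r|\le\eta$. Thus (R) provides a $0$-splitting, and (N) provides an $\eta$-splitting for every $\eta>0$.

Write $S^\circ=\{\mu:\langle\mu,s\rangle\le1\text{ for all }s\in S\}$. The bipolar theorem [S, IV.1.5] states that $S^{\circ\circ}=\overline S$ for convex $S$ containing $0$.

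**Lemma 1.** *Let $K\subset E$ be closed and convex with $0\in K$. If $\langle v,k\rangle\le0$ for all $k\in\ker A\cap K$, then $v\in\overline{\operatorname{rg}A^*+K^\circ}$.*

**Proof.** The convex set $M=\operatorname{rg}A^*+K^\circ$ contains $\operatorname{rg}A^*$ and $K^\circ$. Hence $M^\circ\subset(\operatorname{rg}A^*)^\circ\cap K^{\circ\circ}=\ker A\cap K$, and so $v\in M^{\circ\circ}=\overline M$. □

**Theorem 2.** *In the linear case an $\eta$-splitting exists for every $\eta>0$. If $\hat x$ is qualified, then (N) holds.*

**Proof.** Since $\hat x$ is the projection of $x_0$ onto $X$, the vector $v=x_0-\hat x$ has nonpositive scalar product with all elements of $X-\hat x$, and hence of $T(X,\hat x)$.

Apply Lemma 1 to $K=4\eta^{-2}(C-\hat x)$, for which $\ker A\cap K=4\eta^{-2}(X-\hat x)$. It gives (3) with $|r|^2\le\eta^2/2$ and $\langle\mu,x-\hat x\rangle\le\eta^2/4$ on $C$, so (4) holds.

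For the second claim take $K=T(C,\hat x)$. Then $K^\circ=N$ and $\ker A\cap K=T(X,\hat x)$. □

**(iv) The shift.** Fix $n$, write $\epsilon=\epsilon_n$, and put

$$h=\hat x_n-\hat x,\qquad d=\varphi(\hat x_n)-\hat z,\qquad e=z_n-z+\epsilon^2w .$$

The errors to be estimated are $h$ and $d$, while $|e|\le\delta_n+\epsilon^2|w|$.

**Lemma 3.** *If (1) and (2) hold, then for every splitting*

$$|d-e|^2+\epsilon^2|h-r|^2\le|e|^2+\epsilon^2\big(|r|^2+2\langle\mu,h\rangle+L|w||h|^2\big).\tag{5}$$

**Proof.** Consider the Tikhonov functional with data $\hat z+y$ and guess $\hat x+g$. Its value at $\hat x_n$ minus its value at $\hat x$ is

$$G(y,g)=|d-y|^2-|y|^2+\epsilon^2\big(|h-g|^2-|g|^2\big).$$

This function is affine, with linear part $-2\langle y,d\rangle-2\epsilon^2\langle g,h\rangle$. Moving from $(z_n-\hat z,\,x_0-\hat x)$ to $(e,r)$ and using (3), we get

$$G(e,r)=\big[J_n(\hat x_n)-J_n(\hat x)\big]+2\langle z-\hat z,d\rangle+2\epsilon^2\langle w,Ah-d\rangle+2\epsilon^2\langle\mu,h\rangle.\tag{6}$$

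The first term is nonpositive by minimality, and the second by (1). The third is at most $\epsilon^2L|w||h|^2$ by (2). □

## 3 Convergence of regularized linear problems

In this section $\varphi=A$ is bounded and linear, and $z$ has a projection $\hat z$ onto $A(C)$.

**Theorem 4.** *(i) For every $\eta>0$ there is $w\in F$ such that, for all $n$,*

$$|\hat x_n-\hat x|\le2\eta+\frac{\delta_n}{\epsilon_n}+\epsilon_n|w|,\qquad|A\hat x_n-\hat z|\le\epsilon_n\eta+2\big(\delta_n+\epsilon_n^2|w|\big).\tag{7}$$

*Consequently $\hat x_n\to\hat x$ if $\epsilon_n\to0$ and $\delta_n/\epsilon_n\to0$.*

*(ii) Under (R), the estimates (7) hold with $\eta=0$ and $w=\hat w$. If moreover $\epsilon_n^2\sim\delta_n\to0$, then $|\hat x_n-\hat x|=O(\delta_n^{1/2})$ and $|A\hat x_n-\hat z|=O(\delta_n)$.*

**Proof.** Step 1. Take any $\eta$-splitting. Since $L=0$, the right side of (5) is at most $(|e|+\epsilon\eta)^2$. Hence both $|d-e|$ and $\epsilon|h-r|$ are at most $|e|+\epsilon\eta$. As $|r|\le\eta$, the triangle inequality gives (7).

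Step 2. Under (R), use the $0$-splitting $(\hat w,\hat\mu,0)$. This proves (ii).

Step 3. For each $\eta>0$ there is an $\eta$-splitting independent of $n$: by definition if (N) holds, and by Theorem 2 in general. For the parameters in (i), (7) gives $\limsup|\hat x_n-\hat x|\le2\eta$, and $\eta$ is arbitrary. □

**Remark 5.** The estimates (7) are those of [CK, (4)], where (N) is assumed. That assumption can fail. Take $E=\mathbb R^2$, $A(s,t)=t$, $z=0$, $x_0=(1,0)$, and let $C$ be the closed unit disc centred at $(0,1)$. Then $\hat x=0$ and $\operatorname{rg}A^*+N=\{0\}\times\mathbb R$. A related general fact is Flemming's theorem that a variational source condition is always available under mild assumptions [F].

Fractional rates follow by choosing the splitting in dependence on $n$. Let $E_t$ be the spectral family of $A^*A$, and let $(A^*A)^0$ denote the orthogonal projection onto $(\ker A)^\perp$.

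**Theorem 6.** *Suppose that $x_0-\hat x=(A^*A)^\nu\hat w+\hat\mu$ with $\nu\in[0,\frac12]$, $\hat w\in E$ and $\hat\mu\in N$. Put*

$$c(\epsilon)^2=\int_{(0,\infty)}\Big(\frac{\epsilon^2}{t+\epsilon^2}\Big)^{1-2\nu}\Big(\frac t{t+\epsilon^2}\Big)^{2\nu}\,d|E_t\hat w|^2 .$$

*Then*

$$|\hat x_n-\hat x|\le\frac{\delta_n}{\epsilon_n}+3\epsilon_n^{2\nu}c(\epsilon_n).\tag{8}$$

*If $\epsilon_n\to0$ and $c(\epsilon_n)\epsilon_n^{2\nu+1}\sim\delta_n$, the error is $o(\delta_n^{2\nu/(2\nu+1)})$ for $\nu<\frac12$ and $O(\delta_n^{1/2})$ for $\nu=\frac12$.*

**Proof.** Step 1. Set $s=(A^*A)^\nu\hat w$ and $q=(A^*A+\epsilon^2)^{-1}s$, and take $w=Aq$, $r=\epsilon^2q$. Then $A^*w+r=s$, so $(w,\hat\mu,r)$ is an $|r|$-splitting. Moreover

$$\epsilon^2|w|^2+|r|^2=\epsilon^2\langle s,q\rangle=\epsilon^{4\nu}c(\epsilon)^2 .$$

By Step 1 of the preceding proof, (7) holds with $\eta=|r|$, which gives (8).

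Step 2. With the stated parameters, the right side of (8) is

$$O\big(\epsilon_n^{2\nu}c(\epsilon_n)\big)=O\big(\delta_n^{2\nu/(2\nu+1)}\,c(\epsilon_n)^{1/(2\nu+1)}\big).$$

The integrand defining $c$ is at most $1$, so $c\le|\hat w|$. For $\nu<\frac12$ it tends to $0$ pointwise as $\epsilon\to0$, so $c(\epsilon_n)\to0$ by dominated convergence. □

**Remark 7.** The convention matters only for $\nu=0$. With $(A^*A)^0=I$ and the point $t=0$ included in the integral, the $o(1)$ assertion would be false. Take $E=\mathbb R\times\ell^2$, $A(s,u)=(u_k/k)_k$, $C=\{s\le0\}$, $z=0$ and $x_0=\hat w=(1,0)$. Then $\hat x=0$ and $c\equiv1$. If $\epsilon_n=\delta_n=1/n$ and $z_n$ is $1/n$ times the $n$-th unit vector, then $|\hat x_n|=\frac12$ for all $n$.

## 4 Rate of convergence for regularized nonlinear problems

Now $\varphi$ is continuously Fréchet differentiable on $C$ and $z\in\varphi(C)$. We fix an $x_0$-minimum norm solution $\hat x$ and solutions $\hat x_n$ of $(\mathcal P_n)$, and put $A=\varphi'(\hat x)$. In [CK] their existence is secured by assuming $\varphi$ weakly sequentially closed. That assumption has no other role here.

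**(i) A necessary condition.**

**Theorem 8.** *If $\hat x$ is qualified, then (N) holds.*

**Proof.** Let $y=\lim\lambda_k^{-1}(x_k-\hat x)$ with $x_k\in X$ and $\lambda_k\to0^+$. The inequality $|x_k-x_0|\ge|\hat x-x_0|$ reads

$$2\langle x_0-\hat x,x_k-\hat x\rangle\le|x_k-\hat x|^2.$$

Dividing by $\lambda_k$ and passing to the limit gives $\langle x_0-\hat x,y\rangle\le0$. So Lemma 1 applies with $K=T(C,\hat x)$. □

**(ii) Rate of convergence.**

**Theorem 9.** *Assume (R). Assume also that $\|\varphi'(x)-\varphi'(\hat x)\|\le L|x-\hat x|$ for all $x\in C$, with $L|\hat w|<1$. Then*

$$|\hat x_n-\hat x|\le\frac1{\sqrt{1-L|\hat w|}}\Big(\frac{\delta_n}{\epsilon_n}+\epsilon_n|\hat w|\Big),\qquad|\varphi(\hat x_n)-z|\le2\big(\delta_n+\epsilon_n^2|\hat w|\big).$$

*If $\epsilon_n^2\sim\delta_n\to0$, these errors are $O(\delta_n^{1/2})$ and $O(\delta_n)$ respectively.*

**Proof.** Integrating $\varphi'-A$ along the segment from $\hat x$ to $x$, which lies in $C$, gives (2). For the splitting $(\hat w,\hat\mu,0)$, Lemma 3 and $\langle\hat\mu,h\rangle\le0$ yield

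$$|d-e|^2+\epsilon^2\big(1-L|\hat w|\big)|h|^2\le|e|^2 .$$

Both terms on the left are nonnegative, so each is at most $|e|^2$. The second gives the bound on $|h|$, and the first gives $|d|\le2|e|$. □

**Remark 10.** In the report [CK], Theorem 15 is printed with $\hat\mu$ in the tangent cone instead of its polar, and with $\epsilon_n^2|\hat w|$ in the first bound. The proof there yields the statement above. The printed bound is false: take $C=E=F=\mathbb R$, $\varphi(x)=ax$, $z=z_n=0$ and $x_0=\epsilon_n=a$, with $0<a<\frac12$ and $L$ small. Then $\hat w=1$, and the error is $a/2>a^2$.

**Remark 11.** Under the hypotheses of Theorem 9, $\hat x$ is the only $x_0$-minimum norm solution. Indeed, for $z_n=z$ and any $\epsilon>0$, any such solution $x'$ satisfies $J_n(x')=J_n(\hat x)$. It may therefore replace $\hat x_n$ in the proof, and letting $\epsilon\to0$ gives $x'=\hat x$.

## References

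[B] M. Burger: Variational regularization in inverse problems and machine learning, arXiv:2112.04591.

[BB] M. Benning and M. Burger: Modern regularization methods for inverse problems, Acta Numerica 27 (2018), 1–111.

[BHK] M. Burger, T. Helin and H. Kekkonen: Large noise in variational regularization, arXiv:1602.00520.

[BO] M. Burger and S. Osher: Convergence rates of convex variational regularization, Inverse Problems 20 (2004), 1411–1421.

[CK] G. Chavent and K. Kunisch: Convergence of Tikhonov regularization for constrained ill-posed inverse problems, INRIA Rapport de Recherche 1729, 1992.

[EKN] H. W. Engl, K. Kunisch and A. Neubauer: Convergence rates for Tikhonov regularisation of non-linear ill-posed problems, Inverse Problems 5 (1989), 523–540.

[F] J. Flemming: There always is a variational source condition for nonlinear problems in Banach spaces, arXiv:1709.05809.

[G] M. Grasmair: Source conditions for non-quadratic Tikhonov regularisation, arXiv:2002.09336.

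[H] B. Hofmann: Approximate source conditions in Tikhonov–Phillips regularization and consequences for inverse problems with multiplication operators, Math. Methods Appl. Sci. 29 (2006), 351–371.

[HP] J.-B. Hiriart-Urruty and R. R. Phelps: Subdifferential calculus using ε-subdifferentials, J. Funct. Anal. 118 (1993), 154–166.

[IJ] K. Ito and B. Jin: A new approach to nonlinear constrained Tikhonov regularization, arXiv:1109.0654.

[N] A. Neubauer: Tikhonov-regularization of ill-posed linear operator equations on closed convex sets, J. Approx. Theory 53 (1988), 304–320.

[P] M. J. D. Powell: A method for nonlinear constraints in minimization problems, in: Optimization (R. Fletcher, ed.), Academic Press, 1969, 283–298.

[S] H. H. Schaefer: Topological Vector Spaces, Springer, New York, 1971.
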